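# Descent-Ascent Stabilized by Heterogeneous Data for Decentralized Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single machine, gradient descent-ascent diverges on bilinear games and needs order $\kappa_f^2$ iterations on strongly convex-strongly concave problems. We show that a network whose nodes hold *different* functions removes both defects, without extragradient or momentum steps. We study the compressed inexact primal-dual hybrid gradient method (IPDHG) of Sharma, Narayanan and Balamurugan, allowing a relaxed multiplier step. With diminishing steps, its last iterate converges on a smooth convex-concave problem exactly when the nodes share no orbit of the saddle flow. This covers almost every square bilinear game on every connected graph. With constant steps and a lower bound on the dissimilarity of the nodes, its complexity is $\mathcal O((1+\delta)^{3/2}\kappa_h^3(\kappa_f\sqrt{\kappa_g}+\kappa_g)\log\frac1\epsilon)$. Here $\delta$ is the compression factor, and $\kappa_f,\kappa_g,\kappa_h$ are condition numbers of the objective, the graph and the heterogeneity. The term $\kappa_f\sqrt{\kappa_g}$ is optimal. On rings and tori, the unrelaxed method attains it for every smooth strongly convex-strongly concave problem, once the nodes add bilinear terms that cancel in the sum.

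## 1 Introduction

Consider $m\ge2$ nodes on a connected undirected graph, with no server, that jointly solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \Psi(x,y):=\frac1m\sum_{i=1}^m f_i(x,y).\tag{SPP}$$

Node $i$ knows only the smooth convex-concave function $f_i$. Sharma, Narayanan and Balamurugan [15] proposed IPDHG for such problems. Each iteration uses one local descent-ascent step and one compressed exchange with the neighbors. Under strong convexity and concavity they proved the complexity

$$\mathcal O\big((1+\delta)\max\{\kappa_f^2,\sqrt\delta\,\kappa_f^2\kappa_g,\kappa_g\}\log\tfrac1\epsilon\big),$$

and they suggested that momentum could reduce $\kappa_f^2$ to $\kappa_f$.

When the nodes hold the same function, start together and do not compress, IPDHG is plain descent-ascent. So both the strong convexity assumption and the factor $\kappa_f^2$ are needed in the worst case. But in that case the network does nothing. Differences between the $f_i$ are usually treated as a source of error. We ask whether they can help: *can heterogeneous data make descent-ascent converge, and converge at the optimal rate?*

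**Our Contributions:** The answer to both parts is yes.

1. In the general stochastic setting, we give a necessary and sufficient condition for last-iterate convergence (Theorem 4.1). No strict convexity is needed.
2. For dissimilar data on any connected graph, we prove convergence with constant steps and a complexity linear in $\kappa_f$ (Theorem 5.1). Its leading term is optimal (Proposition 5.2).
3. These two results relax the multiplier step. For the update of [15] exactly as it stands, we find the sharp amount of bilinear heterogeneity at which stabilization begins (Theorems 6.1 and 6.2).
4. This heterogeneity can be created without changing $\Psi$. Hence $\kappa_f^2$ can be reduced to $\kappa_f$ on all smooth unconstrained problems with no momentum (Corollary 6.3).

**Notations:** Write $z=(x,y)$, and call $F_i=(\nabla_xf_i,-\nabla_yf_i)$ the operator of $f_i$. Let $\bar F=\frac1m\sum_iF_i$. For $\mathbf z=(z^1,\dots,z^m)$ with average $\bar z$, the stacked operator is $F(\mathbf z)=(F_1(z^1),\dots,F_m(z^m))$. The vector $\mathbf 1z$ consists of $m$ copies of $z$. Matrices of size $m\times m$ act blockwise. We put $J=\frac1m\mathbf{11}^\top$, $v^\perp=(I-J)v$ and $\|v\|_M^2=\langle v,Mv\rangle$. For the weight matrix $W$, the matrix $\mathcal L=I-W$ has pseudoinverse $\mathcal L^\dagger$, largest eigenvalue $\lambda_{\max}$ and smallest positive eigenvalue $\lambda_+$. We set $\kappa_g=\lambda_{\max}/\lambda_+$.

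A function is *$(L,\mu)$-regular* if its operator is $L$-Lipschitz and $\mu$-strongly monotone, where $\mu\ge0$. For $\mu>0$ we set $\kappa_f=L/\mu$. An iterate is $\epsilon$-accurate if $E\|\mathbf z-\mathbf 1z^\star\|^2\le\epsilon$, where $z^\star$ is the saddle point.

**Paper Organization:** Sections 2 and 3 give the algorithm and assumptions. Sections 4–6 state the results. Section 7 discusses earlier work and Section 8 gives an example. Proofs are in the appendices.

## 2 The Inexact Primal-Dual Hybrid Algorithm with a Relaxed Multiplier

Let $\mathcal G_t$ be an estimate of $F(\mathbf z_t)$, and let $Q$ be a compression operator applied at each node.

> **Algorithm 1: IPDHG with relaxation $\omega\in(0,1]$.**
> **Input:** $\mathbf z_0$, $H_0$, $D_0$ with $JD_0=0$; steps $s,\gamma>0$; $\alpha=1/(1+\delta)$. For $t=0,1,\dots$:
> 1. $\nu_t=\mathbf z_t-s\mathcal G_t-sD_t$
> 2. $\hat\nu_t=H_t+Q(\nu_t-H_t)$ and $H_{t+1}=(1-\alpha)H_t+\alpha\hat\nu_t$
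> 3. $D_{t+1}=D_t+\omega\frac{\gamma}{2s}\mathcal L\hat\nu_t$
> 4. $\mathbf z_{t+1}=\nu_t-\frac\gamma2\mathcal L\hat\nu_t$

The nodes track $WH_t$, so only $Q(\nu_t-H_t)$ is transmitted [10]. For $\omega=1$ this is Algorithm 1 of [15] without proximal terms. We use the abbreviations

$$\Gamma=\tfrac\gamma2\mathcal L,\qquad b=\tfrac\gamma2\lambda_{\max},\qquad k=\tfrac\gamma2\lambda_+,\qquad q=(1+\delta)^{3/2}.$$

The results rest on an energy balance (Lemma C.1). Up to small errors, an iteration adds the squared length of the step to the energy. It removes $2+\omega$ times the disagreement $\|\nu_t\|_\Gamma^2$. Dissimilar nodes cannot move without coming to disagree, so the loss can exceed the gain.

## 3 Assumptions

The following hold throughout.

**Assumption 3.1.** Each $f_i$ is convex-concave with Lipschitz gradient, and $\Psi$ has a saddle point.

**Assumption 3.2.** Conditionally on the past, $EQ(u)=u$ and $E\|Q(u)-u\|^2\le\delta\|u\|^2$.

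**Assumption 3.3.** $W$ is symmetric, stochastic and supported on the edges and the diagonal. The kernel of $\mathcal L$ is spanned by $\mathbf 1$.

Unlike [15], we do not assume strong convexity, and we do not allow constraints or non-smooth terms. Constraints can hide heterogeneity. For example, take $f_i=x_1y_1+h_i(x_1y_2+x_2y_1)$ subject to $x_2=y_2=0$. The projected iteration then treats $(x_1,y_1)$ as if every node held $x_1y_1$.

## 4 General Stochastic Setting

In this section the oracle satisfies $E_t\mathcal G_t=F(\mathbf z_t)$ and $E_t\|\mathcal G_t-F(\mathbf z_t)\|^2\le\sigma^2(1+\|\mathbf z_t\|^2)$. Here $E_t$ conditions on the history before iteration $t$.

A *shared orbit* is a solution $z(\tau)$, $\tau\ge0$, of $\dot z=-\bar F(z)$ such that $\|z(\tau)-z^\star\|$ is a positive constant and every difference $F_i-F_j$ is constant along it.

**Theorem 4.1.** *Suppose the saddle point $z^\star$ is unique. Run Algorithm 1 with $s=\omega=s_t>0$ and $\gamma=2s_t$ at iteration $t$, where $\sum s_t=\infty$ and $\sum s_t^2\le1$.*

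*(i) If there is no shared orbit, then $\mathbf z_t\to\mathbf 1z^\star$ almost surely from every initial state.*

*(ii) If there is a shared orbit, then there is an initial state from which this fails whenever $\sum s_t^2$ is small enough.*

For example, let $f_i=\langle x,B_iy\rangle$ plus linear terms, with $\sum_iB_i$ invertible. Every orbit is $z^\star$ plus a sum of oscillations with distinct nonzero frequencies. If the orbit is shared, the linear parts of all $F_i-F_j$ annihilate each oscillation. So a shared orbit exists exactly when all $B_i$ have a common singular value with the same pair of singular vectors. One invertible difference $B_i-B_j$ excludes this.

Thus Algorithm 1 solves almost every square bilinear game. Centralized descent-ascent solves none of them, since its iterates obey $\|z_{t+1}-z^\star\|^2=\|z_t-z^\star\|^2+s_t^2\|\bar F(z_t)\|^2$.

## 5 Dissimilar Data Setting

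From now on $\mathcal G_t=F(\mathbf z_t)$ and all parameters are constant. Call functions $\psi_1,\dots,\psi_m$ with stacked operator $A$ *$\eta$-dissimilar* if

$$\lambda_+\|A(\mathbf 1z)-A(\mathbf 1z')\|^2_{\mathcal L^\dagger}\ \ge\ m\eta^2\|z-z'\|^2\quad\text{for all }z,z'.\tag{1}$$

The left side lies between $1/\kappa_g$ and $1$ times $\|(A(\mathbf 1z)-A(\mathbf 1z'))^\perp\|^2$. Hence the graph affects the value of $\eta$, but not whether it can be positive. For $\psi_i=\langle x,B_iy\rangle$ with $(m-1)\min\{d_x,d_y\}\ge\max\{d_x,d_y\}$, almost every choice of the $B_i$ has $\eta>0$.

Below, $\Phi_0$ is the squared initial distance defined in (6).

**Theorem 5.1.** *Let each $f_i=\psi_i(x,y)+g_i(x)-r_i(y)$ be $(L,\mu)$-regular. Suppose the $g_i,r_i$ are convex and $L$-smooth, and the $\psi_i$ are $(L,0)$-regular and $\eta$-dissimilar with $\eta>0$. Put $\kappa_h=L/\eta$ and choose*

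$$\theta=\frac1{600\kappa_h},\qquad\gamma=\frac{2\theta^2}{q\lambda_{\max}},\qquad\omega=\frac{\theta^3}q,\qquad s=\frac{\omega}{L\sqrt{\kappa_g}}.$$

*(i) For every $\mu\ge0$, all nodes converge almost surely to a common saddle point, and $\sum_tE\|\bar F(\bar z_t)\|^2=\mathcal O(\Phi_0/(ms^2))$.*

*(ii) For $\mu>0$, the gradient computation and communication complexities are*

$$\mathcal O\Big((1+\delta)^{3/2}\kappa_h^3\big(\kappa_f\sqrt{\kappa_g}+\kappa_g\big)\log\frac{\Phi_0}\epsilon\Big).$$

The parameters do not depend on $\mu$, and the bounds do not depend on the dimension. For bounded $\kappa_h$ and $\delta$, and $\kappa_f\ge\sqrt{\kappa_g}$, the next result shows that the complexity is optimal.

**Proposition 5.2.** *Take a ring with equal weights and $m$ divisible by 4, and let $\kappa_f\ge6$. There is an instance of Theorem 5.1 on $\ell_2\times\ell_2$ with $\kappa_h\le4$ and the following property. Every method that starts at zero and uses local gradients, linear combinations and exchanges with neighbors needs $\Omega(\kappa_f\sqrt{\kappa_g}\log\frac1\epsilon)$ communication rounds as $\epsilon\to0$.*

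## 6 Unrelaxed Setting

We now fix $\omega=1$, as in [15], and consider

$$f_i=\langle x,C_iy\rangle+\psi_i(x,y),\qquad\textstyle\sum_iC_i=0.\tag{2}$$

In this section the *bilinear terms* are $\eta$-dissimilar, and the $\psi_i$ are arbitrary $(L,\mu)$-regular functions.

**Theorem 6.1.** *For every $\beta>1/3$ there is $\theta=\theta(\beta)>0$ with the following property. Suppose*

$$s^2\eta^2\ge\beta k,\qquad s^2\max_i\|C_i\|^2\le\tfrac45k,\qquad sL\le\theta\sqrt k,\qquad bq^2\le\theta^2.\tag{3}$$

*Then conclusion (i) of Theorem 5.1 holds. For $\mu>0$ the complexity is $\mathcal O\big((\frac1{s\mu}+\frac1k)\log\frac{\Phi_0}\epsilon\big)$. The constants depend only on $\beta$.*

The first condition in (3) bounds the step size from *below*. Its constant $1/3$ is sharp.

**Theorem 6.2.** *Fix $W$, a step $\gamma$ with $b<1$, and $h\perp\mathbf 1$ with $\|h\|^2_{\Gamma^\dagger}\le m/3$. In (2) take $d_x=d_y=1$ and $C_i=h_i/s$, so that $s^2\eta^2\le k/3$. Let $\psi_i=\ell xy+\frac\mu2(x^2-y^2)$. The expectations of $(\mathbf z_t,D_t)$ follow a linear recursion. Call its spectral radius $\rho$.*

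*(i) If $\mu=0$ and $s\ell>0$ is small enough, then $\rho>1$.*

*(ii) There is $C=C(W,\gamma,h)$ such that, for all $s>0$ and $L\ge\mu>0$, some $\ell$ makes $\psi_i$ an $(L,\mu)$-regular function with $\rho\ge1-C/\kappa_f^2$.*

The terms $\langle x,C_iy\rangle$ do not affect $\Psi$, so the nodes can add them on purpose. Call $W$ *flat* if some $h\perp\mathbf 1$ satisfies $\|h\|_\infty\le1$ and $\lambda_+\|h\|^2_{\mathcal L^\dagger}\ge m/2$.

Every translation-invariant $W$ on a finite abelian group is flat: take the real part of a character with eigenvalue $\lambda_+$. This covers hypercubes, complete graphs, and the rings and tori used in [15].

**Corollary 6.3.** *Let $W$ be flat and let the $f_i$ be any $(L,\mu)$-regular functions with $d_x=d_y$. Put $\theta=\theta(2/5)$. Run Algorithm 1 with $\omega=1$, $b=\theta^2/q^2$ and $s=\theta\sqrt k/L$ on the functions*

$$f_i(x,y)+\sqrt{4/5}\;\frac L\theta\,h_i\langle x,y\rangle.$$

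*The iterates converge almost surely to a saddle point of $\Psi$. For $\mu>0$ the complexity is*

$$\mathcal O\Big(\big((1+\delta)^{3/2}\kappa_f\sqrt{\kappa_g}+(1+\delta)^3\kappa_g\big)\log\frac{\Phi_0}\epsilon\Big).$$

*Proof.* Flatness gives $\eta^2\ge\frac25(L/\theta)^2$, so (3) holds with $\beta=2/5$. ∎

If $d_x\ne d_y$, pad the shorter variable with coordinates that carry only a quadratic term of curvature $\mu$.

For $\delta=0$ the corollary extends to every connected graph. The proof of Theorem 6.1 uses only that $\mathcal L$ is positive semidefinite with kernel spanned by $\mathbf 1$. So we may replace $\mathcal L$ by a Chebyshev polynomial in $\mathcal L$ of degree $\mathcal O(\sqrt{\kappa_g})$ with condition number at most $4/3$ [14]. That matrix is flat: use a balanced sign vector with at most one zero entry. The result is $\mathcal O(\kappa_f\log\frac1\epsilon)$ gradient computations and $\mathcal O(\kappa_f\sqrt{\kappa_g}\log\frac1\epsilon)$ communication rounds.

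## 7 Related Work

| Result | Extrapolation | Compression | Local functions | Covers $\mu=0$ | Iterations |
|---|---|---|---|---|---|
| [8], without Chebyshev steps | yes | no | any | no | $\kappa_f\sqrt{\kappa_g}+\kappa_g$ |
| [11] | yes | no | any | yes | – |
| [15] | no | yes | any | no | $\kappa_f^2\kappa_g$ |
| **Theorem 5.1** | no | yes | dissimilar | yes | $\kappa_h^3(\kappa_f\sqrt{\kappa_g}+\kappa_g)$ |
| **Corollary 6.3**, flat $W$ | no | yes | any, with cancelling terms | yes | $\kappa_f\sqrt{\kappa_g}+\kappa_g$ |

*Table 1: Methods with $\mathcal O(1)$ exchanges per iteration. Logarithms are omitted, and $\delta>0$ is fixed in the rows with compression. The first three rows also allow proximal terms.*

**Decentralized saddle point problems:** IPDHG [15, 16] adapts the compressed minimization methods of [9, 10]. Its analysis, like those of other distributed descent-ascent methods [12, 23], relies on curvature or cocoercivity. Optimal rates without compression are due to Kovalev et al. [8], who use extrapolation and momentum. Our rates equal theirs when $\delta=0$. What is new there is that descent-ascent attains them. Malitsky and Tam [11] note that the direct primal-dual scheme diverges on a one-node bilinear game, and repair it with a reflection term. Beznosikov et al. [4] exploit an *upper* bound on the differences between nodes, whereas (1) is a lower bound. For minimization, Chen et al. [5] report gains from step sizes adapted to local smoothness. We know of no earlier result in which heterogeneity replaces strong convexity or extrapolation.

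**Stabilizing descent-ascent:** Centralized remedies include negative momentum [7, 18] and negative step sizes [17]. Closest to our mechanism are [21, 24], which damp the rotation by tying the iterate to an auxiliary copy. In our setting the consensus step already supplies the damping. The invariance step in Theorem 4.1 is an observability argument in the style of You and Mallada [21]. Its linear case corresponds to the eigenvector criterion of Wang and Chizat [20]. The damping of coupled oscillators by frequency mismatch is known as amplitude death [1].

**Techniques:** Adding cross terms to an energy is the method of hypocoercivity [19]. Passing from summability to a linear rate follows Datko [6]. Proposition 5.2 adapts the chain constructions of [3, 14, 22].

## 8 A Numerical Example

The constants above are conservative, and the effect is visible at ordinary step sizes. Take two nodes with

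$$f_1=2xy,\qquad f_2=-xy,\qquad W=J,\qquad\gamma=\omega=1,\qquad s=\tfrac12,\qquad\delta=0.$$

Identify $(x,y)$ with $x+\mathrm iy$. In the coordinates $(\frac{z^1+z^2}2,\frac{z^1-z^2}2,sD^1)$, one iteration is multiplication by

$$\frac18\begin{pmatrix}8+2\mathrm i&6\mathrm i&0\\3\mathrm i&4+\mathrm i&-4\\3\mathrm i&4+\mathrm i&4\end{pmatrix}.$$

Its eigenvalues are the roots of $8\lambda^3-(16+3\mathrm i)\lambda^2+(14+4\mathrm i)\lambda-(6+2\mathrm i)$. The Schur–Cohn reduction gives $12\lambda^2-(18+10\mathrm i)\lambda+(5+9\mathrm i)$, and then $19\lambda-(18+4\mathrm i)$. In all three polynomials the constant coefficient is smaller in modulus than the leading one. So all eigenvalues lie in the open unit disc, and IPDHG converges linearly.

Splitting the same objective evenly, as $f_1=f_2=xy/2$, gives the unstable eigenvalue $1+\mathrm i/4$.

## 9 Conclusion

The convergence of IPDHG depends on how the objective is divided among the nodes. Different local functions can make it converge without strong convexity, and can reduce $\kappa_f^2$ to $\kappa_f$. Our rates assume exact gradients, and we do not claim that the powers of $\kappa_h$ and $1+\delta$ are optimal. Whether Corollary 6.3 holds for every $W$ with one exchange per iteration remains open.

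## Appendix A: Basic Results and Conventions

We use two standard facts.

**Fact 1** [13]. Let $X_t,\varepsilon_t\ge0$ be adapted, with $E_tX_{t+1}\le X_t+\varepsilon_t$ and $\sum E\varepsilon_t<\infty$. Then $X_t$ converges almost surely.

**Fact 2** [2]. Let $\mathcal T$ be Lipschitz and let $w_{t+1}=w_t-s_t\mathcal Tw_t+\varepsilon_t$ be bounded. Suppose $0<s_t\to0$, $\sum s_t=\infty$, and $\sum\varepsilon_t$ converges. Then the solution of $\dot v=-\mathcal Tv$ started at a cluster point of $(w_t)$ consists of cluster points.

**Centering.** Fix a saddle point $z^\star$ and let $D^\star=-F(\mathbf 1z^\star)$, so that $JD^\star=0$. Subtract $\mathbf 1z^\star$ from $\mathbf z,\nu,\hat\nu,H$, and subtract $D^\star$ from $D$. Replace $F$ by $F(\mathbf 1z^\star+\cdot)-F(\mathbf 1z^\star)$, and shift the oracle and the other operators in the same way. Algorithm 1 keeps its form, and $JD_t=0$ for all $t$.

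We write $z_t$ for the centered stacked iterate. We often drop $t$ and write $X_+=X_{t+1}$ and $\Delta X=X_+-X$.

Put $u=\nu-H$ and $e=\hat\nu-\nu$. Given $\nu$ and the past, $e$ has mean zero and $E\|e\|^2\le\delta\|u\|^2$. Note that $H_+=H+\alpha(u+e)$ and $\alpha^2\delta=\alpha(1-\alpha)$.

## Appendix B: Proof of Theorem 4.1

Give pairs $w=(z,D)$ with $JD=0$ the squared norm $\|z\|^2+\|D\|^2_{\mathcal L^\dagger}$. The map $\mathcal Tw=(F(z)+D+\mathcal Lz,\,-\mathcal Lz)$ is Lipschitz, vanishes at $0$, and satisfies

$$\langle\mathcal Tw-\mathcal Tw',w-w'\rangle=\langle F(z)-F(z'),z-z'\rangle+\|z-z'\|_{\mathcal L}^2\ge\|z-z'\|_{\mathcal L}^2.\tag{4}$$

The iteration reads $z_+=z-s_t(\mathcal G+D+\mathcal L\hat\nu)$ and $D_+=D+s_t\mathcal L\hat\nu$, where $E_t\hat\nu=z-s_t(F(z)+D)$. With $Z_t=1+\|w_t\|^2+\|H_t\|^2$, this gives

$$w_{t+1}=w_t-s_t\mathcal Tw_t+s_t\xi_t+s_t^2\rho_t,\qquad E_t\xi_t=0,\qquad E_t\|\xi_t\|^2+\|\rho_t\|^2\le CZ_t.$$

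Constants $C$ in this proof may depend on the problem and the initial values, but not on the step sizes.

Let $v$ solve $\dot v=-\mathcal Tv$, and put $v_t=v(\sum_{j<t}s_j)$. By (4), $v$ is bounded. Hence $v_{t+1}=v_t-s_t\mathcal Tv_t+\mathcal O(s_t^2)$. Expanding the square and using (4) yields

$$E_t\|w_{t+1}-v_{t+1}\|^2\le\|w_t-v_t\|^2+Cs_t^2Z_t.\tag{5}$$

Next, given $\nu$,

$$E\|H_+\|^2=(1-\alpha)\|H\|^2+\alpha\|\nu\|^2-\alpha(1-\alpha)\|u\|^2+\alpha^2E\|e\|^2\le(1-\alpha)\|H\|^2+\alpha\|\nu\|^2.$$

So $EZ_t\le CN_t$, where $N_t=1+\max_{j\le t}E\|w_j\|^2$. Taking $v=0$ in (5) gives $N_{t+1}\le(1+Cs_t^2)N_t$. Therefore $\sup_tEZ_t\le C$.

**(i)** By (5) with $v=0$ and Fact 1, $\|w_t\|$ converges almost surely. So does $\sum(s_t\xi_t+s_t^2\rho_t)$, which is an $L^2$-bounded martingale plus an absolutely convergent series. By Fact 2, the solution $v=(z,D)$ started at a cluster point has constant norm.

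Then (4) forces $\mathcal Lz=0$. Thus $z=\mathbf 1\zeta$, the multiplier $D$ is constant, $\|\zeta\|$ is constant, and $\dot\zeta=-F_i(\zeta)-D^i$ for every $i$. Averaging and subtracting these equations shows that $\zeta$ is a shared orbit unless $\zeta=0$. Hence $\zeta=0$, and then $D=0$. Every cluster point is therefore $0$.

**(ii)** A shared orbit $\zeta$ gives the solution $v=(\mathbf 1\zeta,D)$, with the constants $D^i=\bar F(\zeta)-F_i(\zeta)$. Start at $w_0=v(0)$. By (5), $E\|w_t-v_t\|^2\le C\sum_js_j^2$. If $z_t\to0$ almost surely, Fatou's lemma gives $m\|\zeta\|^2\le C\sum_js_j^2$. This is false when the sum is small. ∎

## Appendix C: A Recursion for Constant Step Sizes

Throughout this appendix, assume that

$$b\le1/16,\qquad bq\le1,\qquad sF\text{ is }\sqrt{\omega k}\text{-Lipschitz}.\tag{H}$$

Put $d=sD$, $p=sF(z)+d$, $c=\Gamma\hat\nu$ and $\varphi=s\,\Delta F(z)$. Then $Jc=0$ and

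$$\nu=z-p,\qquad\Delta z=-p-c,\qquad\Delta d=\omega c,\qquad\Delta p=\varphi+\omega c.$$

Define $M=\langle F(z),z\rangle\ge\mu\|z\|^2$, $U=b\alpha^{-2}\|u\|^2$ and $n^2=\|\nu\|_\Gamma^2+\alpha U$. The distance and the energy are

$$\Phi=\|z\|^2+\frac1\omega\|d\|^2_{\Gamma^\dagger}+8U,\qquad V=\Phi-2\langle d,z\rangle-\frac1\omega\|d\|^2.\tag{6}$$

Since $\|d\|^2\le b\|d\|^2_{\Gamma^\dagger}$, we have $|V-\Phi|\le(\sqrt b+b)\Phi$. So $\Phi/2\le V\le2\Phi$. Since $E_t\|e\|_\Gamma^2\le b\delta\|u\|^2\le\alpha U$ and $z_+=(I-\Gamma)\nu-\Gamma e$, we also have

$$E_t\|c\|^2_{\Gamma^\dagger}\le n^2,\qquad E_t\|c\|^2\le bn^2,\qquad E_t\|z_+\|_\Gamma^2\le n^2,\qquad\|z\|_\Gamma\le n+\sqrt b\|p\|.\tag{7}$$

**Lemma C.1.** $\ E_t\Delta V\le-2sM+(1+312bq^2)\|p\|^2-(2+\omega-2b-312b^2q^2)n^2.$

*Proof.* Direct expansion gives

$$\begin{aligned}\Delta\|z\|^2&=-2\langle z,p\rangle+\|p\|^2-2\langle\nu,c\rangle+\|c\|^2,&\tfrac1\omega\Delta\|d\|^2_{\Gamma^\dagger}&=2\langle d,\hat\nu\rangle+\omega\|\hat\nu\|_\Gamma^2,\\ \Delta\langle d,z\rangle&=-\langle d,p+c\rangle+\omega\langle c,\nu-c\rangle,&\tfrac1\omega\Delta\|d\|^2&=2\langle d,c\rangle+\omega\|c\|^2.\end{aligned}$$

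Combine these using $E_t\hat\nu=\nu=z-p$ and $\langle z,p-d\rangle=sM$:

$$E_t\Delta(V-8U)=-2sM+\|p\|^2-(2+\omega)\|\nu\|_\Gamma^2+\omega E_t\|e\|_\Gamma^2+(1+\omega)E_t\|c\|^2.$$

Next, $u_+=((1-\alpha)u-\alpha e)+\Delta\nu$. The first term has second moment at most $(1-\alpha)\|u\|^2$. The second is $\Delta\nu=-c-p_+$, whose norm is at most $2\|p\|+3\|c\|$. Young's inequality with parameter $\alpha/2$ gives

$$E_t\|u_+\|^2\le(1-\tfrac\alpha2)\|u\|^2+\tfrac{39}\alpha(\|p\|^2+bn^2).$$

As $q^2=\alpha^{-3}$, this means $8E_t\Delta U\le-4\alpha U+312bq^2(\|p\|^2+bn^2)$. Add the two estimates, and use (7) and $\omega-4\le-(2+\omega)$. ∎

**Lemma C.2.** *Let $\Lambda,C_0\ge1$. Suppose that for every saddle point and every initial state,*

$$\sum_{t\ge0}E\big[sM_t+n_t^2+(1+bq^2)\|p_t\|^2+\Lambda\|p_t^\perp\|^2\big]\le C_0\Phi_0.\tag{8}$$

*Then conclusion (i) of Theorem 5.1 holds. For $\mu>0$ the complexity is $\mathcal O(T_0\log\frac{\Phi_0}\epsilon)$, where*

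$$T_0=\frac1{s\mu}+\frac1{\Lambda\omega k}+1+\delta.$$

*The constants depend only on $C_0$.*

*Proof.* Lemma C.1 and (H) give

$$E_t\Delta V\le314\big[(1+bq^2)\|p\|^2+n^2\big].\tag{9}$$

*Linear rate.* We may apply (8) from the state at time $t$. With (9), this gives $E\Phi_T=\mathcal O(E\Phi_t)$ for all $t\le T$. Since $d=p^\perp-sF(z)^\perp$, (H) gives

$$\Phi\le\frac{3M}\mu+\frac{2\|p^\perp\|^2}{\omega k}+\frac{8n^2}\alpha.$$

Therefore $T\,E\Phi_T=\mathcal O(\sum_tE\Phi_t)=\mathcal O(T_0\Phi_0)$. So $E\Phi$ halves every $\mathcal O(T_0)$ iterations.

*Residual.* By (H) and (7), $s\sqrt m\|\bar F(\bar z)\|\le\|Jp\|+\sqrt k\|z^\perp\|\le2\|p\|+n$. Now use (8).

*Convergence.* Fix a countable dense set of saddle points. By (8), (9) and Fact 1, almost surely $p_t\to0$, $n_t\to0$, and $V_t$ converges for every center $z^\star$ in this set. In particular the iterates are bounded, $z_t^\perp\to0$ and $U_t\to0$.

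In the original coordinates, a subsequence of $(\mathbf z_t,D_t)$ thus tends to some $(\mathbf 1z^\infty,-F(\mathbf 1z^\infty))$. Since $JD_t=0$, the point $z^\infty$ is a saddle point. By (H), the limit of $\Phi_t$ along this subsequence is at most $2m\|z^\star-z^\infty\|^2$. Because $V_t$ converges,

$$\limsup_t\|\mathbf z_t-\mathbf 1z^\star\|^2\le8m\|z^\star-z^\infty\|^2.$$

Let $z^\star\to z^\infty$ within the dense set. ∎

## Appendix D: Proofs for the Dissimilar Data Setting

### D.1 Proof of Theorem 5.1

We have $\kappa_h\ge1$, $b=\theta^2/q$, $\omega=\theta b$ and $sL=\theta\sqrt{bk}$. So (H) holds. Define the dissipation

$$P=sM+n^2+\|p^\perp\|^2/b.$$

**Step 1: only the motion of the average can add energy.** Let $Y=\langle p,z^\perp\rangle$. Then

$$\Delta Y=-\|p^\perp\|^2-\langle p^\perp,c\rangle+\langle\varphi,z_+^\perp\rangle+\omega\langle c,\nu-c\rangle.$$

By (7), the conditional expectations of the last three terms are at most, respectively,

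$$\tfrac12\|p^\perp\|^2+\tfrac b2n^2,\qquad\theta\sqrt b\,(\|p\|+\sqrt b\,n)\,n,\qquad\theta bn^2.$$

Hence $E_t\Delta Y\le-\frac12\|p^\perp\|^2+\frac{\theta^2}2\|p\|^2+(1+2\theta)bn^2$.

Put $V'=V+Y/(2b)$. Since $\|p\|\le sL\|z\|+\|d\|\le2b\sqrt{\theta\Phi}$, we have $0\le V'\le3\Phi$. Lemma C.1 now gives

$$E_t\Delta V'\le-2sM+\big(1+312\theta^2q+\tfrac q4\big)\|p\|^2-\frac{\|p^\perp\|^2}{4b}-n^2\le2q\|Jp\|^2-\frac P8.\tag{10}$$

The last step uses $1+312\theta^2q+q/4\le2q\le1/(8b)$.

**Step 2: the average cannot move without dissipation.** Let $\tau=\lfloor1/(4sL)\rfloor$, so that $\frac18\le\tau sL\le\frac14$. Fix a block $I$ of $2\tau$ consecutive times. Write $[X]=(\frac1{2\tau}\sum_{t\in I}\|X_t\|^2)^{1/2}$.

Since $\Delta Jp=J\varphi$, any two values of $Jp$ on $I$ differ by at most

$$\sum_{t\in I}\|\varphi_t\|\le2\tau sL([p]+[c])\le\tfrac12([Jp]+[p^\perp]+[c]).$$

For $t$ in the first half of $I$, the vector $(Jz_t-Jz_{t+\tau})/\tau$ is an average of such values. Therefore

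$$[Jp]\le\frac2\tau\|Jz_{t+\tau}-Jz_t\|+[p^\perp]+[c].\tag{11}$$

Write $F=A+G$, where $G$ stacks the gradients of the $g_i$ and $r_i$. The operator $G$ is $1/L$-cocoercive and $A$ is monotone, so $\|G(z)\|^2\le LM$. Let $\|v\|_*=\sqrt k\|v\|_{\Gamma^\dagger}$, and note that $\|v\|_*\le\|v^\perp\|$. From $sA(Jz)+d=p-sG(z)-s(A(z)-A(Jz))$ we get

$$\|sA(Jz)+d\|_*\le\|p^\perp\|+\sqrt{sL\cdot sM}+sL\big(n/\sqrt k+\|p^\perp\|\big)\le3\sqrt{bP}.$$

Apply this at times $t$ and $t+\tau$. Then (1) and $\Delta d=\omega c$ give

$$s\eta\|Jz_{t+\tau}-Jz_t\|\le3\sqrt{bP_t}+3\sqrt{bP_{t+\tau}}+\omega\sqrt k\sum_{j\in I}\|c_j\|_{\Gamma^\dagger}.$$

Here $\omega\sqrt k=sL\sqrt b$. Insert this bound in (11), average over $t$ in the first half of $I$, and use $2/(\tau s\eta)\le16\kappa_h$:

$$[Jp]\le96\kappa_h\sqrt b\,[\sqrt P]+8\kappa_h\sqrt b\,\big[\|c\|_{\Gamma^\dagger}\big]+[p^\perp]+[c].$$

Taking $L^2$ norms and using (7),

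$$2q\sum_{t\in I}E\|Jp_t\|^2\le2\cdot106^2\kappa_h^2\theta^2\sum_{t\in I}EP_t\le\frac1{16}\sum_{t\in I}EP_t.\tag{12}$$

**Step 3: summation.** Sum (10) over consecutive blocks and use (12). This gives $\sum_tEP_t\le48\Phi_0$ and $2q\sum_tE\|Jp_t\|^2\le3\Phi_0$. Since $1+bq^2\le2q\le1/b$, condition (8) holds with $\Lambda=1/b$ and an absolute constant $C_0$. Lemma C.2 applies with

$$T_0=\frac{\kappa_f\sqrt{\kappa_g}+\kappa_g}\omega+1+\delta.\qquad∎$$

### D.2 Proof of Proposition 5.2

Let $\ell=L/6\ge\mu$ and $h_i=\cos(2\pi i/m)$. Let $T'$ swap the coordinate pairs $(1,2),(3,4),\dots$. Let $T''$ swap $(2,3),(4,5),\dots$ and annihilate coordinate 1. Set $T_i=T'$ on the first quarter of the ring, $T_i=T''$ on the third quarter, and $T_i=0$ elsewhere. Take

$$\psi_i=\ell\langle x,(4h_iI+T_i)y\rangle,\qquad g_i=\tfrac\mu2\|x\|^2-x_1,\qquad r_i=\tfrac\mu2\|y\|^2.$$

All Lipschitz constants are at most $5\ell+\mu\le L$. Since $\mathcal Lh=\lambda_+h$ and $\|h\|^2=m/2$, the triangle inequality gives (1) with $\eta=(2\sqrt2-1)\ell$. So $\kappa_h\le4$.

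The saddle point $\zeta=x^\star+\mathrm iy^\star$ solves $(\mu-\frac{\mathrm i\ell}4(T'+T''))\zeta=e_1$, where $e_1$ is the first basis vector. Its $j$th coordinate is a fixed nonzero multiple of $(\mathrm i\varrho)^j$, where $\varrho\in(0,1)$ solves $1/\varrho-\varrho=24/\kappa_f$. In particular $\varrho\ge\exp(-12/\kappa_f)$.

For $j\ge2$, coordinate $j+1$ can first become nonzero only after coordinate $j$ has travelled from one of the two quarters to the other. This takes more than $m/4$ rounds. So after $t$ rounds every stored point $z$ vanishes beyond coordinate $2+4t/m$, and

$$\|z-z^\star\|^2\ge\exp\big(-24(2+4t/m)/\kappa_f\big)\|z^\star\|^2.$$

Finally, $\sqrt{\kappa_g}=\Theta(m)$ on the ring. ∎

## Appendix E: Proofs for the Unrelaxed Setting

### E.1 Proof of Theorem 6.1

Write $sF(z)=Sz+a$. Here $S$ is $s$ times the stacked operator of the bilinear terms, and $a=sA(z)$ comes from the $\psi_i$. The matrix $S$ is skew-symmetric, with $JSJ=0$ and $\|S\|^2\le\frac45k$. For $\theta\le1/10$, (H) holds. Also, for every $v$,

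$$\|Sv\|_{\Gamma^\dagger}\le\|v\|,\qquad\|\Gamma^\dagger Sv\|\le\|v\|/\sqrt k,\qquad\|Sv^\perp\|^2\le\tfrac45\|v\|_\Gamma^2.\tag{13}$$

**Step 1: splitting the disagreement.** Let $\mathcal B=JS^\top\Gamma^\dagger SJ$. By (1) and (3), $\mathcal B\succeq\beta J$. Define

$$\pi=(I+\mathcal B)^{-1}Ja,\qquad\zeta=z^\perp-\Gamma^\dagger S\pi,\qquad\chi=\Gamma^\dagger S(I+\mathcal B)^{-1}\pi.$$

One may think of $\pi$ as the slow drift of the average, and of $\Gamma^\dagger S\pi$ as the disagreement it causes.

We have $J\pi=\pi$, $J\zeta=J\chi=0$ and $JS\zeta=JSz^\perp+\mathcal B\pi$. It follows that

$$Jp=\pi+JS\zeta,\qquad\Gamma z=\Gamma\zeta+S\pi.\tag{14}$$

Consequently

$$\begin{aligned}\|p\|^2&=\|\pi\|^2+2\langle\pi,S\zeta\rangle+\|JS\zeta\|^2+\|p^\perp\|^2,\\ \|z\|_\Gamma^2&=\|\pi\|_{\mathcal B}^2-2\langle\pi,S\zeta\rangle+\|\zeta\|_\Gamma^2.\end{aligned}\tag{15}$$

**Step 2: increments.** Let $R^2=\|p\|^2+n^2$. Constants in this step and the next are absolute, and bounds on random vectors refer to conditional $L^2$ norms. Recall that $\sqrt b\le\theta$.

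By (7), (13) and $Ja=Jp-JSz^\perp$, each of $\|z\|_\Gamma$, $\|Sz^\perp\|$, $\|\pi\|$, $\|\zeta\|_\Gamma$ and $\|\chi\|_\Gamma$ is $\mathcal O(R)$. Moreover $\|c\|=\mathcal O(\theta R)$ and $\|\Delta\pi\|\le\|\Delta a\|=\mathcal O(\theta\sqrt kR)$. So (13) gives

$$\|\Delta\zeta+p^\perp\|+\|\Delta\zeta\|_\Gamma+\|\Delta\chi\|=\mathcal O(\theta R).$$

We also have the exact identities

$$\Delta p=-Sp-Sc+c+\Delta a,\qquad\Delta(p-Sz^\perp)=-SJp+c+\Delta a.$$

Both increments are $\mathcal O(R)$ in $\|\cdot\|$ and in $\|\cdot\|_{\Gamma^\dagger}$. Using $E_tc=\Gamma z-\Gamma p$ and (14),

$$E_t\Delta p=\Gamma\zeta-SJS\zeta-Sp^\perp+\varepsilon_1,\qquad E_t\Delta(p-Sz^\perp)=\Gamma\zeta-SJS\zeta+\varepsilon_2,$$

where $\|\varepsilon_1\|_{\Gamma^\dagger}+\|\varepsilon_2\|_{\Gamma^\dagger}=\mathcal O(\theta R)$.

**Step 3: two cross terms.** Put $Y_1=\langle\zeta,p\rangle$ and $Y_2=\langle\chi,p-Sz^\perp\rangle$. When $Jv=0$ we have $|\langle v,v'\rangle|\le\|v\|_\Gamma\|v'\|_{\Gamma^\dagger}$. So Step 2 and the product rule give

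$$\begin{aligned}E_t\Delta Y_1&=-\|p^\perp\|^2+\|\zeta\|_\Gamma^2+\|JS\zeta\|^2+\langle S\zeta,p^\perp\rangle+\mathcal O(\theta R^2),\\ E_t\Delta Y_2&=-\langle\pi,S\zeta\rangle+\mathcal O(\theta R^2).\end{aligned}$$

The second line uses $\langle\Gamma^\dagger Sv,\Gamma\zeta-SJS\zeta\rangle=-\langle(I+\mathcal B)v,S\zeta\rangle$, which holds whenever $v=Jv$.

Let $\varkappa=\max\{1/\beta,104/35\}$, so that $\varkappa<3$. Put $Y=\frac87Y_1+(2+2\varkappa)Y_2$. Use (15) and $\langle S\zeta,p^\perp\rangle\le\frac18\|p^\perp\|^2+2\|(S\zeta)^\perp\|^2$. The terms $\|p^\perp\|^2$ and $\langle\pi,S\zeta\rangle$ cancel, leaving

$$E_t\Delta Y+\|p\|^2-\varkappa\|z\|_\Gamma^2\le\big(\|\pi\|^2-\varkappa\|\pi\|_{\mathcal B}^2\big)+\big(\tfrac{16}7\|S\zeta\|^2+(\tfrac87-\varkappa)\|\zeta\|_\Gamma^2\big)+\mathcal O(\theta R^2).$$

The first bracket is nonpositive because $\varkappa\beta\ge1$. The second is nonpositive by (13), because $\frac{16}7\cdot\frac45+\frac87=\frac{104}{35}$. With (7) we conclude that

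$$E_t\Delta Y\le\varkappa n^2-\|p\|^2+\mathcal O(\theta R^2).$$

**Step 4: conclusion.** Lemma C.1 gives $E_t\Delta V\le-2sM+\|p\|^2-3n^2+\mathcal O(\theta R^2)$. So $V'=V+\frac4{1+\varkappa}Y$ satisfies

$$E_t\Delta V'\le-2sM-\Big(\frac{3-\varkappa}{1+\varkappa}-\mathcal O(\theta)\Big)R^2.$$

From $\|\pi\|\le\theta\sqrt k\|z\|$ and (13), we have $\|\zeta\|+\|\chi\|=\mathcal O(\sqrt\Phi)$. Also $\|p\|+\|Sz^\perp\|=\mathcal O(\theta\sqrt\Phi)$. Hence $|Y|=\mathcal O(\theta\Phi)$.

Choose $\theta$ small enough, depending only on $\beta$, that $0\le V'\le3\Phi$ and the coefficient of $R^2$ is negative. Summing over $t$ gives (8) with $\Lambda=1$. Lemma C.2 finishes the proof, since $1+\delta\le q^2\le1/k$. ∎

### E.2 Proof of Theorem 6.2

Compression is unbiased and $F$ is linear, so the expectations follow the uncompressed iteration. Identify $(x,y)$ with $x+\mathrm iy$. Put $w=s(\mu-\mathrm i\ell)$, $\mathsf h=\operatorname{diag}(h)$ and $K=\Gamma(I-\Gamma)^{-1}$. The recursion is

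$$z_+=(1-w+\mathrm i\mathsf h)z-d_+,\qquad d_+=d+Kz_+.$$

Let $\lambda=1+u$ with $u\in\mathbb C$, and let $Jv=0$. The pair $(z,d)=(\mathbf 1+uv,\lambda Kv)$ is an eigenvector with eigenvalue $\lambda$ exactly when

$$(u+w-\mathrm i\mathsf h)(\mathbf 1+uv)+\lambda^2Kv=0.$$

Projecting onto $\mathbf 1^\perp$ gives $Nv=\mathrm ih$, where $N=\lambda^2K+u(u+w)-\mathrm iu(I-J)\mathsf h$. This matrix is invertible on $\mathbf 1^\perp$ for small $u,w$. Taking the mean then gives

$$u+w+\frac um\,h^\top N^{-1}h=0.$$

Let $\beta=h^\top K^\dagger h/m$. Since $K^\dagger=\Gamma^\dagger-(I-J)$, the hypothesis implies $0\le\beta<1/3$. With the real number $\beta'=h^\top K^\dagger\mathsf hK^\dagger h/m$, we have

$$h^\top N^{-1}h/m=\beta-(2\beta-\mathrm i\beta')u+\mathcal O(|u|^2+|uw|).$$

The implicit function theorem therefore gives a root

$$u=-\frac w{1+\beta}+\frac{(2\beta-\mathrm i\beta')w^2}{(1+\beta)^3}+\mathcal O(|w|^3).$$

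Using $w^2=-|w|^2+2s\mu w$, we obtain

$$|\lambda|^2=1-\frac{2s\mu}{1+\beta}+\frac{1-3\beta}{(1+\beta)^3}|w|^2+\mathcal O(s\mu|w|+|w|^3).$$

So there are $c_0,w_0\in(0,1)$, depending only on $W,\gamma,h$, such that

$$\rho^2\ge1-3s\mu+c_0|w|^2\qquad\text{whenever }|w|\le w_0.$$

This proves (i).

For (ii), the function $\psi_i$ is $(L,\mu)$-regular when $|w|\le sL$. By choosing $\ell$ we can give $|w|$ any value in $[s\mu,sL]$. There are three cases.

- If $sL\le w_0$, take $|w|=sL$. Then $\rho^2\ge1-3|w|/\kappa_f+c_0|w|^2\ge1-9/(4c_0\kappa_f^2)$.
- If $sL>w_0$ and $3s\mu\le c_0w_0^2$, take $|w|=w_0$. Then $\rho\ge1$.
- Otherwise take $|w|=sL>c_0w_0^2\kappa_f/3$. The trace of the iteration matrix is a constant minus $w\operatorname{tr}(I-\Gamma)$, and $\operatorname{tr}(I-\Gamma)>0$. So $\rho>1$ once $\kappa_f$ exceeds a constant. Smaller $\kappa_f$ are covered by enlarging $C$. ∎
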